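\documentclass[10pt]{article}
\usepackage[letterpaper,textwidth=5.6in,textheight=8.5in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{errormodel}[theorem]{Error Model}
\numberwithin{equation}{section}

\newcommand{\xh}{\widehat{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{The convergence threshold of Newton's method\\ with random Hessian errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error analyses of mixed precision Newton's method guarantee convergence when the
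error in the Hessian is small compared with its smallest eigenvalue $\lambda_1$.
In the worst case this cannot be improved. We ask what the threshold becomes when
the error is random and is drawn afresh at each iteration, and we show that it is
the geometric mean $\sqrt{\lambda_1\lambda_2}$ of the two smallest eigenvalues.
For Gaussian errors we give conditions for local convergence and for almost sure
nonconvergence that match up to an absolute constant, for every spectrum and every
dimension. When $\lambda_1$ is well separated we also find the asymptotic rate and
the sharp constant: in dimension two the critical variance is asymptotic to
$\lambda_1\lambda_2/2$. Up to a logarithm, the convergence result extends to
bounded, symmetric, entrywise errors. The method is used without damping,
regularization or averaging, and it converges in a regime where the computed
Hessian is indefinite in nearly half of the iterations.
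\end{abstract}

\section{Introduction}\label{sec:intro}

Most of the cost of Newton's method lies in the Hessian, which makes the Hessian the
natural place to use low precision. Brisebarre, Carrino, Mary, and
Riccietti~\cite{bcmr} have quantified the effect of doing so. If the Hessian error
has norm at most $\nu\lambda_1$, where $\lambda_1$ is the smallest eigenvalue of the
Hessian, then it contributes a linear convergence factor $\nu/(1-\nu)$. Convergence
is thus guaranteed for $\nu<1/2$, which amounts to the familiar requirement that the
unit roundoff times the condition number be small.

An adversary attains this bound by repeating the same error at every step. However,
the model of~\cite{bcmr} lets the error change between iterations, and its authors
report problems that converge although their assumptions fail. This suggests a
question: \emph{if the Hessian error is random, and independent from one iteration to
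the next, how large can it be before Newton's method stops converging?}

One might expect randomness to gain only a factor depending on the dimension. Indeed,
once the error is much larger than $\lambda_1$, the computed curvature along the first
eigenvector has the wrong sign almost half of the time. We show that the threshold
nevertheless has a different order of magnitude. Let
$\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the Hessian at the minimizer,
and let the errors have independent $N(0,\sigma^2)$ entries. Our main result,
Theorem~\ref{th:threshold}, is that the method converges locally if
\begin{equation}\label{eq:omega}
 \omega:=\sigma^2\Bigl(\sum_{j\ge1}\lambda_j^{-2}\Bigr)^{1/2}
                 \Bigl(\sum_{j\ge2}\lambda_j^{-2}\Bigr)^{1/2}
\end{equation}
is below an absolute constant, and almost surely fails to converge to the minimizer
if $\omega$ is above another one. Since
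$1\le\omega\lambda_1\lambda_2/\sigma^2\le n$, the threshold in a fixed dimension is
$\sigma\asymp\sqrt{\lambda_1\lambda_2}$. One eigenvalue may therefore lie far below
the noise level, but two may not.

We also obtain a formula for the rate, which is a random counterpart of
$\nu/(1-\nu)$, and deduce the sharp constant in the threshold when $\lambda_1$ is well
separated. Finally, we prove convergence up to the same scale, apart from a
logarithm, for uniformly distributed entrywise errors, which may be symmetric.

\subsection{Related work}

The closest work is~\cite{bcmr}, which builds on the analysis of
Tisseur~\cite{tisseur}; see also Kelley~\cite{kelley}. Probabilistic rounding error
analysis~\cite{highammary} improves the dimensional constants in the size of the
error, which is then inserted in the same convergence condition. Likewise, the recent
study~\cite{justenough} of iterative refinement under stochastic rounding considers
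the iteration matrix of one fixed factorization.

Independent Hessian errors arise in subsampled and sketched Newton
methods~\cite{bollapragada,pilanci,roosta}, and Pinta~\cite{pinta} treats small
additive Gaussian noise. These local analyses show that the error contracts at each
step, with high probability or in expectation. No such contraction holds in our
regime, where the expected error after a single step is infinite. Large noise can be
handled by changing the method, for instance by averaging the Hessians, as Na,
Derezi\'nski, and Mahoney do~\cite{na}, and divergence can be prevented by a line
search~\cite{wu}. To our knowledge, the threshold of the unmodified method has not
been determined before.

We work with the Lyapunov exponent of a product of random matrices. Such exponents
have been used to locate the threshold between growth and decay in random
recurrences~\cite{embree}, and to study Newton's method for complex polynomials with a
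random step length~\cite{sumi}. The classical explicit formulas~\cite{cohen} rely on a
rotational invariance that our iteration matrices lack. Our proofs use instead the
Kac--Rice formula~\cite{azais} and the device, familiar from smoothed
analysis~\cite{sst}, of conditioning on all columns of a matrix but one.

\subsection{Organization of the paper}

Section~\ref{sec:model} introduces the error model and reduces convergence to the sign
of an exponent. Section~\ref{sec:threshold} determines this sign for Gaussian errors
and then treats rounding errors. Section~\ref{sec:conclusion} concludes. The proofs are
in Appendix~\ref{sec:proofs}.

\subsection{Notations}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the
Frobenius norm, and $\norm{X}_p=(\E\abs{X}^p)^{1/p}$ for a random variable $X$. The
canonical basis is $e_1,\dots,e_n$. The letter $\xi$ denotes a standard normal
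variable, and $z$ an independent standard normal vector of the appropriate dimension,
with density $\phi$. The letters $c$ and $C$ denote positive absolute constants that
may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also
absolute.

\section{Newton's method with random Hessian errors}\label{sec:model}

Let $f:\R^n\to\R$, $n\ge2$, be twice continuously differentiable, with gradient $g$ and
Hessian $H$. We assume throughout that $x^*$ is a minimizer, that $H$ is
$L_H$-Lipschitz on a closed ball $\Omega$ centered at $x^*$, and that $H_*=H(x^*)$ has
eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. We set
$\Lambda=\diag(\lambda_2,\dots,\lambda_n)$. We keep the three error terms
of~\cite{bcmr} and make the Hessian error random.

\begin{errormodel}\label{model}
The computed iterates satisfy
\[
 \xh_{i+1}=\xh_i-\bigl(H(\xh_i)+E_i\bigr)^{-1}\bigl(g(\xh_i)+e_i^g\bigr)+e_i^+,
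\]
where the $E_i$ are independent copies of a random matrix $E$ such that
\begin{equation}\label{eq:integrable}
 \E\log\bigl(1+\norm{E}+\norm{(H_*+E)^{-1}}\bigr)<\infty .
\end{equation}
The errors are called \emph{Gaussian} if the entries of $E$ are independent
$N(0,\sigma^2)$ variables, $\sigma>0$.
\end{errormodel}

Gaussian errors satisfy~\eqref{eq:integrable} by Cramer's rule, because
$\log\abs{P(E)}$ is integrable for every nonzero polynomial $P$. Near $x^*$, step $i$
multiplies the error by $M_i=(H_*+E_i)^{-1}E_i$. By subadditivity, the Lyapunov exponent
\[
 \chi=\lim_{m\to\infty}\frac1m\,\E\log\norm{M_{m-1}\cdots M_0}\in[-\infty,\infty)
\]
exists. The next result shows that its sign decides the behavior of the nonlinear
method. It is a linearization principle of a standard kind (compare~\cite{ruelle}),
which we state in the form we need.

\begin{theorem}\label{th:linearization}
Consider Newton's method under Error Model~\ref{model}.
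\begin{enumerate}
\item[(a)] Let $e^\chi<\theta<\theta_1<1$. There is an almost surely finite random
variable $K\ge1$ such that the following holds for all $0<r\le1/K$ and all $i$. If
$\norm{\xh_0-x^*}\le r$ and $\norm{e_j^g}+\norm{e_j^+}\le r\theta^j$ for $j<i$, then
$\xh_i$ is well defined and
\[
 \norm{\xh_i-x^*}\le Kr\theta_1^{\,i}.
\]
\item[(b)] If the errors are Gaussian, $\chi>0$, and $e_i^g=e_i^+=0$ for all $i$, then
$\Prob(\xh_i\to x^*)=0$ for every $\xh_0\ne x^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:pf_linearization}.
\end{proof}

Thus, when $\chi<0$, the error decays at essentially the rate $e^\chi$ until the errors
in the gradient and in the update become significant. If these two errors vanish, the
probability of convergence tends to one as $\xh_0\to x^*$. If moreover $f$ is
quadratic, then by scaling the method converges almost surely from every starting point.

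\section{The convergence threshold}\label{sec:threshold}

The scalar case shows why $\lambda_1$ alone cannot determine the answer. For $r\in\R$ let
\begin{equation}\label{eq:psi}
 \psi(r)=\E\log\abs{\xi+r}-\E\log\abs{\xi}.
\end{equation}
This function is positive for $r\ne0$ and behaves like $r^2/2$ near zero. In dimension
one the multiplier is $\sigma\xi/(\lambda_1+\sigma\xi)$, so
$\chi=-\psi(\lambda_1/\sigma)$ is negative \emph{for every} $\sigma$. Any threshold must
therefore come from the coupling between eigenvectors.

\subsection{Gaussian errors}

The following theorem is our main result.

\begin{theorem}\label{th:threshold}
There are absolute constants $c,C>0$ such that, for Gaussian errors, every $n\ge2$ and
every $H_*$, the quantity $\omega=\sigma^2\norm{H_*^{-1}}_F\norm{\Lambda^{-1}}_F$
of~\eqref{eq:omega} satisfies
\begin{align*}
 \omega\le c&\quad\Longrightarrow\quad \chi\le-c\min(1,\lambda_1/\sigma)^2,\\
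 \omega\ge C&\quad\Longrightarrow\quad \chi>0 .
\end{align*}
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:pf_threshold}.
\end{proof}

If $\lambda_2$ is comparable to $\lambda_1$, the criterion is that
$\sigma\norm{H_*^{-1}}_F$ be small. The worst-case condition is then correct up to a
dimensional factor. If $\lambda_2\gg\lambda_1$, the worst-case condition is too
restrictive by a factor of order $\sqrt{\lambda_2/\lambda_1}$, which is unbounded even
for $n=2$.

To describe the rate, define
\begin{equation}\label{eq:params}
 h=\frac{\lambda_1}{\sigma},\qquad s=\sigma\norm{\Lambda^{-1}}_F,\qquad
 \Gamma=\frac12\,\E\log\Bigl(1+\frac{\lambda_1^2\norm{\Lambda^{-1}z}^2}{\xi^2}\Bigr),
\end{equation}
so that $\omega=s\sqrt{h^{-2}+s^2}$, and let
\begin{equation}\label{eq:chi0}
 \chi_0=\Gamma-\psi(h)
 =\E\log\frac{\sigma\norm{H_*^{-1}z}}{\abs{1-\sigma\xi/\lambda_1}} .
\end{equation}

\begin{theorem}\label{th:rate}
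There are absolute constants $c,C>0$ such that, for Gaussian errors with $s\le c$,
\[
 \abs{\chi-\chi_0}\le
 \begin{cases}
 C\,hs^2\log(1/s)&\text{if } s^2\le h\le1,\\
 C\,s\log(1/s)&\text{if } h>1.
 \end{cases}
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:pf_rate}.
\end{proof}

The last expression in~\eqref{eq:chi0} has the form of $\log(\nu/(1-\nu))$, but the pole
is now integrable, and the formula remains valid for $\sigma\gg\lambda_1$. The first
expression separates two effects. The term $-\psi(h)$ is the scalar contraction along
the first eigenvector. The term $\Gamma$ is a loss that does not depend on $\sigma$.
Each step leaks part of the first component of the error into the other components, and
the next step returns it, which spoils the rare steps that nearly cancel the first
component. For $n=2$ and $\kappa=\lambda_2/\lambda_1$ we have exactly
\[
 \chi_0=\log(1+1/\kappa)-\psi(\lambda_1/\sigma),
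\]
which is close to $\lambda_1/\lambda_2-\lambda_1^2/(2\sigma^2)$ when
$\lambda_1\ll\sigma\ll\lambda_2$. Balancing the two terms gives the sharp threshold.

\begin{corollary}\label{cor:sharp}
Let the errors be Gaussian and define $\sigma_c>0$ by
\[
 \sigma_c^2=\frac{\lambda_1}{\sqrt{2\pi}\;\E\norm{\Lambda^{-1}z}},
\]
so that $\sigma_c^2=\lambda_1\lambda_2/2$ when $n=2$. For every $\varepsilon\in(0,1)$
there is $\tau_0>0$, independent of $n$, with the following property. If
$\lambda_1\norm{\Lambda^{-1}}_F\le\tau_0$, then $\chi<0$ for all
$\sigma\le(1-\varepsilon)\sigma_c$ and $\chi>0$ for all
$\sigma\ge(1+\varepsilon)\sigma_c$.
\end{corollary}

\begin{proof}
See Appendix~\ref{sec:pf_threshold}.
\end{proof}

\subsection{Rounding errors}

The error made in storing a Hessian is bounded and symmetric, and its size varies from
entry to entry. To cover this case, we consider
\begin{equation}\label{eq:uniform}
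 E=\sum_{l=1}^N U_lD_l,
\end{equation}
where the $D_l$ are fixed matrices and the $U_l$ are independent and uniform on
$[-1,1]$. With one term for each entry of the upper triangle, this is the classical
uniform model of rounding. It is exact if each entry is rounded to a fixed grid with a
fresh subtractive dither, that is, a uniform offset added before rounding and subtracted
afterwards~\cite{gray}.

\begin{theorem}\label{th:uniform}
Let $E$ be given by~\eqref{eq:uniform}, with $\norm{E}\le\sigma$ for all values of the
$U_l$. Let $v_1$ be a unit eigenvector of $H_*$ for $\lambda_1$, and assume that
$\abs{v_1^TD_lv_1}\ge\delta\sigma>0$ for two values of $l$. There is an absolute
constant $c>0$ such that, if
\[
 \sigma\le c\,\delta\,\frac{\sqrt{\lambda_1\lambda_2}}{1+\log(\lambda_2/\lambda_1)},
\]
then~\eqref{eq:integrable} holds and $\chi\le-\frac14\min(1,\lambda_1/\sigma)^2$.
\end{theorem}

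\begin{proof}
See Appendix~\ref{sec:pf_uniform}.
\end{proof}

For example, let
$H_*=\bigl(\begin{smallmatrix}1&1-\lambda\\1-\lambda&1\end{smallmatrix}\bigr)$ with
$0<\lambda<1$, whose condition number is $\kappa=(2-\lambda)/\lambda$. Give its three
distinct entries relative errors of size at most $u_H$. If $u_H\kappa\ge1$, the
admissible constant error $-\min(u_H,2\lambda/3)I$ makes the method unstable. If the
errors are instead uniform and independent, Theorem~\ref{th:uniform} applies with
$\sigma=2u_H$ and $\delta=1/4$, and the method converges locally as soon as
\[
 u_H\sqrt{\kappa}\,(1+\log\kappa)\le c .
\]
Asymptotically, half as many digits suffice. Convergence is slow in the additional
range, however: the guaranteed exponent is of order $-(u_H\kappa)^{-2}$, and
Theorem~\ref{th:rate} shows that the corresponding order is the true one for Gaussian
errors. Independence is also essential. Under rounding to nearest the stored Hessian
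typically stops changing near $x^*$, and our results do not apply.

\section{Conclusion}\label{sec:conclusion}

For Gaussian Hessian errors that are renewed at each iteration, we have determined up to
an absolute constant when Newton's method converges locally. The answer depends on the
product of the two smallest eigenvalues, or in high dimension on the
quantity~\eqref{eq:omega}. It results from a competition between a scalar contraction,
which survives at every noise level, and a leakage between eigenvectors. Several
questions remain.
\begin{itemize}
\item For symmetric errors we have proved convergence only. A matching nonconvergence
result and the sharp constant are open.
\item We have not bounded the tail of the variable $K$ in
Theorem~\ref{th:linearization}. We expect the region of likely convergence to shrink
quickly as $\sigma/\lambda_1$ grows.
\item Theorem~\ref{th:uniform} models the storage of the Hessian. The backward error of
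a low precision factorization has a more complicated law and needs its own analysis.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{anderson} T.~W. Anderson. The integral of a symmetric unimodal function over a
symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.},
6:170--176, 1955.
\bibitem{azais} J.-M. Aza\"{\i}s and M. Wschebor. \emph{Level Sets and Extrema of Random
Processes and Fields}. Wiley, 2009.
\bibitem{bollapragada} R. Bollapragada, R.~H. Byrd, and J. Nocedal. Exact and inexact
subsampled Newton methods for optimization. \emph{IMA J. Numer. Anal.}, 39:545--578, 2019.
\bibitem{bougerol} P. Bougerol and J. Lacroix. \emph{Products of Random Matrices with
Applications to Schr\"odinger Operators}. Birkh\"auser, 1985.
\bibitem{bcmr} N. Brisebarre, G. Carrino, T. Mary, and E. Riccietti. Mixed precision
Newton's method for optimization. arXiv:2607.04828, 2026.
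\bibitem{cohen} J.~E. Cohen and C.~M. Newman. The stability of large random matrices and
their products. \emph{Ann. Probab.}, 12:283--310, 1984.
\bibitem{embree} M. Embree and L.~N. Trefethen. Growth and decay of random Fibonacci
sequences. \emph{Proc. R. Soc. Lond. A}, 455:2471--2485, 1999.
\bibitem{fk} H. Furstenberg and Y. Kifer. Random matrix products and measures on
projective spaces. \emph{Israel J. Math.}, 46:12--32, 1983.
\bibitem{gray} R.~M. Gray and T.~G. Stockham. Dithered quantizers. \emph{IEEE Trans.
Inform. Theory}, 39:805--812, 1993.
\bibitem{highammary} N.~J. Higham and T. Mary. A new approach to probabilistic rounding
error analysis. \emph{SIAM J. Sci. Comput.}, 41:A2815--A2835, 2019.
\bibitem{justenough} \emph{Just enough accuracy for iterative refinement}. Preprint,
arXiv:2612.31671, 2026.
\bibitem{kelley} C.~T. Kelley. Newton's method in mixed precision. \emph{SIAM Rev.},
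64:191--211, 2022.
\bibitem{na} S. Na, M. Derezi\'nski, and M.~W. Mahoney. Hessian averaging in stochastic
Newton methods achieves superlinear convergence. \emph{Math. Program.}, 201:473--520, 2023.
\bibitem{pilanci} M. Pilanci and M.~J. Wainwright. Newton sketch: a near linear-time
optimization algorithm with linear-quadratic convergence. \emph{SIAM J. Optim.},
27:205--245, 2017.
\bibitem{pinta} T. Pinta. A stochastic Newton-type method for non-smooth optimization.
arXiv:2502.21078, 2025.
\bibitem{roosta} F. Roosta-Khorasani and M.~W. Mahoney. Sub-sampled Newton methods.
\emph{Math. Program.}, 174:293--326, 2019.
\bibitem{ruelle} D. Ruelle. Ergodic theory of differentiable dynamical systems.
\emph{Publ. Math. IH\'ES}, 50:27--58, 1979.
\bibitem{sst} A. Sankar, D.~A. Spielman, and S.-H. Teng. Smoothed analysis of the
condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.},
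28:446--476, 2006.
\bibitem{sumi} H. Sumi. Negativity of Lyapunov exponents and convergence of generic
random polynomial dynamical systems and random relaxed Newton's methods. \emph{Comm.
Math. Phys.}, 384:1513--1583, 2021.
\bibitem{tisseur} F. Tisseur. Newton's method in floating point arithmetic and iterative
refinement of generalized eigenvalue problems. \emph{SIAM J. Matrix Anal. Appl.},
22:1038--1057, 2001.
\bibitem{wu} C.~W. Wu, M.~S. Squillante, V. Kalantzis, and L. Horesh. Stable iterative
refinement algorithms for solving linear systems. arXiv:2309.07865, 2023.
\bibitem{yamazato} M. Yamazato. Unimodality of infinitely divisible distribution
functions of class $L$. \emph{Ann. Probab.}, 6:523--531, 1978.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:linearization}}\label{sec:pf_linearization}

We write $M=(H_*+E)^{-1}E$ and $\Pi_m=M_{m-1}\cdots M_0$, and use the following
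classical result.

\begin{lemma}[{\cite[chap.~III]{bougerol}, \cite{fk}}]\label{lem:furstenberg}
Assume that $M$ is almost surely invertible, that $\log\norm{M}$ and $\log\norm{M^{-1}}$
are integrable, and that no finite union of proper nonzero subspaces is almost surely
invariant under $M$. Then $m^{-1}\E\log\norm{\Pi_mx}\to\chi$ uniformly over unit vectors
$x$. Moreover, there is a random vector $x\ne0$, independent of $M$, such that the lines
spanned by $x$ and $Mx$ have the same law, and $\chi=\E\log(\norm{Mx}/\norm{x})$.
\end{lemma}

We call such an $x$ \emph{stationary}. The lemma applies to Gaussian errors.
Integrability follows as for~\eqref{eq:integrable}. The condition on subspaces holds
because $(H_*+E)^{-1}$ has a density, and hence so does $Mx=x-(H_*+E)^{-1}H_*x$ for each
$x\ne0$. In particular, a stationary vector lies in a given hyperplane with probability
zero.

\begin{proof}[Proof of Theorem~\ref{th:linearization}]
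Let $\Delta_i=\xh_i-x^*$. The iteration can be written
\begin{equation}\label{eq:exactstep}
 \Delta_{i+1}=(H(\xh_i)+E_i)^{-1}
 \bigl(E_i\Delta_i+H(\xh_i)\Delta_i-g(\xh_i)-e_i^g\bigr)+e_i^+ .
\end{equation}

(a) Let $N_i=1+\norm{E_i}+\norm{(H_*+E_i)^{-1}}$. By~\eqref{eq:integrable} and the
Borel--Cantelli lemma, $\max_{j\le i}\log N_j=o(i)$ almost surely. If $\xh_i\in\Omega$
and $L_HN_i\norm{\Delta_i}\le1/2$, the inverse in~\eqref{eq:exactstep} exists and has
norm at most $2N_i$. Since
$\norm{H(\xh_i)\Delta_i-g(\xh_i)}\le L_H\norm{\Delta_i}^2/2$, we then obtain
\begin{equation}\label{eq:remainder}
 \norm{\Delta_{i+1}-M_i\Delta_i}\le
 3N_i^3\bigl(L_H\norm{\Delta_i}^2+\norm{e_i^g}+\norm{e_i^+}\bigr).
\end{equation}
Decreasing $\theta_1$, we may assume $\theta_1^2\le\theta$. Fix $\eta>0$ with
$e^\eta\theta<\theta_1$. Choose $m$ and $T$ such that
$\E\max(\log\norm{\Pi_m},-T)\le m\log\theta$. Apply the strong law of large numbers to
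these truncated variables over consecutive blocks of length $m$, and bound the factors
in incomplete blocks by $N_j^2$. This gives an almost surely finite $K_0$ such that
\[
 \norm{M_{i-1}\cdots M_j}\le K_0e^{\eta i}\theta^{i-j}\qquad(0\le j\le i).
\]
The variable
$K_1=\sup_iK_0(e^\eta\theta/\theta_1)^i\bigl(1+6\theta^{-1}\sum_{j<i}N_j^3\bigr)$ is
almost surely finite. Take $K\ge K_1$ so large that $r\le1/K$ implies that $K_1r$ is less
than the radius of $\Omega$, that $L_HK_1^2r\le1$, and that
$L_HK_1r\sup_jN_j\theta_1^j\le1/2$. If $\norm{\Delta_j}\le K_1r\theta_1^j$ for all $j<i$,
then~\eqref{eq:remainder} applies at each of these steps, with right-hand side at most
$6N_j^3r\theta^j$. Therefore
\[
 \norm{\Delta_i}\le K_0e^{\eta i}\theta^ir\Bigl(1+6\theta^{-1}\sum_{j<i}N_j^3\Bigr)
 \le K_1r\theta_1^i,
\]
and (a) follows by induction.

(b) The vector $E_i\Delta_i$ is a nondegenerate Gaussian when $\Delta_i\neq0$, so
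by~\eqref{eq:exactstep} the iterates are almost surely defined and different from $x^*$.
If they converged with positive probability, then by the Markov property they would do
so from some point other than $x^*$ without leaving $\Omega$. We may therefore redefine
the step as $\Delta_{i+1}=M_i\Delta_i$ whenever $\xh_i\notin\Omega$. In both cases
\[
 \frac{\norm{\Delta_{i+1}}}{\norm{\Delta_i}}\ge
 \frac{\norm{E_i\Delta_i/\norm{\Delta_i}+b_i}}{\max_\Omega\norm{H}+\norm{E_i}},
\]
where $b_i$ depends only on $\Delta_i$. The negative part of the logarithm of this ratio
thus has a uniformly bounded conditional second moment.

By Lemma~\ref{lem:furstenberg} and the integrability of $\log\norm{\Pi_m}$, there are $m$
and $T$ such that $\E\min(T,\log\norm{\Pi_mx})\ge2$ for all unit $x$. The variables
$X_k=\min\bigl(T,\log(\norm{\Delta_{(k+1)m}}/\norm{\Delta_{km}})\bigr)$ have uniformly
bounded conditional second moments. If $\Delta_0\to0$ with
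$\Delta_0/\norm{\Delta_0}\to x$, then $X_0\to\min(T,\log\norm{\Pi_mx})$ almost surely,
and hence in mean. By compactness of the sphere, there is $r_0>0$ such that
$\E[X_k\mid\Delta_{km}]\ge1$ whenever $\norm{\Delta_{km}}\le r_0$. By the strong law for
martingale differences, $\sum_kX_k=+\infty$ almost surely on the event
$\{\Delta_i\to0\}$. This forces $\norm{\Delta_{km}}\to\infty$, so the event has
probability zero.
\end{proof}

\subsection{One step with Gaussian errors}\label{sec:onestep}

In Appendices~\ref{sec:onestep} to~\ref{sec:pf_threshold} the errors are Gaussian. By
scaling and orthogonal invariance we assume $\sigma=1$ and $H_*=\diag(h,\Lambda)$, and we
write $H$ for $H_*$. We set $A=H+E$ and $x'=Mx=x-A^{-1}Hx$. The law of $A$ is invariant
under transposition, and under conjugation by diagonal matrices with entries $\pm1$. We
call the latter property \emph{sign symmetry}.

The function $\psi$ in~\eqref{eq:psi} is even. Its derivative is a multiple of the
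Hilbert transform of the normal density, given by Dawson's integral:
$\psi'(r)=r\int_0^1e^{-r^2(1-u^2)/2}\,du$. Hence, for $r>0$,
\begin{equation}\label{eq:psi1}
 \begin{gathered}
 0<\psi'(r)\le\min(r,2/r),\qquad \psi(r)=\tfrac12r^2+O(r^4),\\
 \psi(r)=\tfrac12\log(1+r^2)+O(1).
 \end{gathered}
\end{equation}
It follows that there are absolute constants $c_1>0$ and $C_1\ge1$ such that
\begin{equation}\label{eq:psi2}
 \log\bigl(1+c_1\min(r,r^2)\bigr)\le\psi(r)\le\log(1+C_1r).
\end{equation}
We also use the following elementary identities, valid for $b\ge0$. The first holds
because $\xi+bz_1$ is normal, and the second because $z_1/\xi$ is a Cauchy variable:
\begin{equation}\label{eq:integrals}
 \begin{gathered}
 \E\psi(bz_1)=\tfrac12\log(1+b^2),\qquad
 \tfrac12\E\log(1+b^2z_1^2/\xi^2)=\log(1+b),\\
 \int_\R\tfrac12\log(1+b^2/r^2)\,dr=\pi b .
 \end{gathered}
\end{equation}

Fix a unit vector $v$. Let $B:v^\perp\to\R^n$ be the restriction of $A$, which is almost
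surely injective, and let $B^+$ be its pseudoinverse. Let $w$ be a unit normal to the
range of $B$, with its sign chosen by an independent fair coin.

\begin{lemma}\label{lem:step}
Let $x=v+y$ with $y\perp v$, and set $t=w^THv$, $a=w^THy$, and $\xi=w^TEv$. Given
$(B,w)$, the variable $\xi$ is standard normal, and $B^+Ev$ is independent of $\xi$ and
distributed as $B^+z$. Moreover, $t+a\ne0$ almost surely, and
\begin{equation}\label{eq:step}
 x'=\frac{\xi-a}{\xi+t}\,v+\mu+\frac{t+a}{\xi+t}\,B^+Ev,
\end{equation}
where $\mu\perp v$ is a function of $(x,B,w,\xi)$.
\end{lemma}

\begin{proof}
The vector $Ev$ is standard normal and independent of $(B,w)$, and $B^+w=0$. This gives
the first claim. Write $A^{-1}Hx=\alpha v+d$ with $d\perp v$, so that
$\alpha(Hv+Ev)+Bd=Hx$. Multiplying by $w^T$ gives $\alpha=(t+a)/(\xi+t)$. Multiplying by
$B^+$ gives $d=B^+H(x-\alpha v)-\alpha B^+Ev$. This proves~\eqref{eq:step}. Finally,
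$\alpha\neq0$ almost surely because $A^{-1}Hx$ has a density.
\end{proof}

Let $P_k$ be the orthogonal projector onto the first $k$ coordinates.

\begin{lemma}\label{lem:stationary}
If $x$ is stationary, then $\chi=\E\log(\norm{P_kx'}/\norm{P_kx})$ for $1\le k\le n$.
\end{lemma}

\begin{proof}
The variables $X=\log(\norm{P_kx}/\norm{x})$ and $X'=\log(\norm{P_kx'}/\norm{x'})$ are
finite and have the same law. By Lemma~\ref{lem:furstenberg} it suffices to prove that
$\E(X'-X)=0$. Scale $x$ so that $v=P_kx$ is a unit vector. By~\eqref{eq:step},
$\norm{P_kx'}\ge\abs{\xi-a}/\abs{\xi+t}$ with $\abs{t}\le\norm{H}$, so $X'-X$ has an
integrable negative part. If $X$ and $X'$ are truncated to $[-T,T]$, the positive and
negative parts of their difference have equal means. Both parts increase with $T$, and
monotone convergence concludes the proof.
\end{proof}

For $k=1$, take $v=e_1$ and write $w=(w_1,\bar w)$ and $x=(x_1,\bar x)$. The two lemmas
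give the exact formula
\begin{equation}\label{eq:exact}
 \chi=\E\psi(a)-\E\psi(t),\qquad a=(\Lambda\bar w)^T\bar x/x_1,\qquad t=hw_1,
\end{equation}
where $x$ is stationary and independent of $w$. By sign symmetry, the law of this $w$ is
invariant under sign changes of its coordinates. If $\gamma^T$ is the first row of $B$
and $A_2$ is the square matrix formed by its other rows, then $w$ is proportional to
$(1,-A_2^{-T}\gamma)$.

\subsection{Proof of Theorem~\ref{th:rate}}\label{sec:pf_rate}

We compare the laws of $\bar w$ and of the direction of $x'$ with Gaussian laws. The
comparison involves the weight $W(Q)=(1-Q)^{-1/2}$ for $0\le Q<1$, with $W(Q)=0$ for
$Q\ge1$. We need two lemmas.

\begin{lemma}\label{lem:weight}
Let $Q=\sum_j\alpha_jz_j^2$ with $\alpha_j\ge0$ and $\sum_{j\ge2}\alpha_j\le1/64$. Then
\[
 \norm{W(Q)-1}_{3/2}\le C\min(1,\sqrt{\E Q}),\qquad \E[W(Q)\log W(Q)]\le C\,\E Q,
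\]
with the convention $0\log0=0$.
\end{lemma}

\begin{proof}
Unless it vanishes, $Q'=\sum_{j\ge2}\alpha_jz_j^2$ is a sum of independent gamma
variables. It is thus self-decomposable, and self-decomposable laws are
unimodal~\cite{yamazato}. Since $\Prob(Q'\le1/16)\ge3/4$, its density cannot be
nondecreasing on $(0,1/8)$. The density is therefore nonincreasing on $(1/8,\infty)$, and
on $[1/4,\infty)$ it is at most $8\Prob(Q'\ge1/8)\le64\,\E Q'$. On the same interval the
density of $\alpha_1z_1^2$ is at most $C\min(1,\alpha_1)$. By convolution, the density of
$Q$ on $[1/2,\infty)$ is at most $C\min(1,\E Q)$. Now $\abs{W(Q)-1}\le Q$ for $Q\le1/2$,
the functions $W^{3/2}$ and $W\log W$ are integrable on $[1/2,1)$, and
$\Prob(Q\ge1)\le\min(1,\E Q)$. Thus both $\E\abs{W(Q)-1}^{3/2}$ and $\E[W(Q)\log W(Q)]$
are at most $C\min(1,\E Q)$.
\end{proof}

Define the scale invariant functions
\[
 \Theta(x)=\norm{\bar x}/\norm{x},\qquad \Phi(x)=\log(\norm{x}/\abs{x_1}).
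\]
Let $Y=(Y_1,\bar Y)=H^{-1}z$, so that $\Gamma=\E\Phi(Y)$. For a unit vector $x$, set
$W_x=W(\norm{(I-xx^T)Y}^2)$. The singular values of $(I-xx^T)H^{-1}$ are bounded by those
of $H^{-1}$, and $\norm{(I-xx^T)e_1}=\Theta(x)$. For $s\le1/8$, Lemma~\ref{lem:weight}
therefore gives
\begin{equation}\label{eq:Wx}
 \norm{W_x-1}_{3/2}\le C\min\bigl(1,\,s+\Theta(x)/h\bigr).
\end{equation}

\begin{lemma}\label{lem:density}
Let $s\le1/8$.
\begin{enumerate}
\item[(i)] For each unit vector $x$, there is a nonzero scalar multiple $q$ of $x'$ whose
law has a density $\rho_x$ with respect to the law of $Y$, with
\[
 \mathbf 1_{W_x>0}\le\rho_x\le(1+Cs^2)\bigl(1+2\Theta(x)/h\bigr)W_x .
\]
\item[(ii)] The law of $\bar w$ in~\eqref{eq:exact} has a density $\rho$ with respect to
the law of $\bar Y$, with $\mathbf 1_{W_{e_1}>0}\le\rho\le(1+Cs^2)W_{e_1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first bound the adjugate of $A$. Up to sign, the entries of $\adj(A)e_j$ are the
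maximal minors of $A$ without its $j$th row. Expand them into multilinear monomials in
the entries of $E$, which are orthonormal. A term is specified by the set $I\not\ni j$ of
rows that contribute an entry of $E$, and by an injection of $I$ into the columns
$I\cup\{j\}$. Hence
\[
 \lambda_j^2\,\E\norm{\adj(A)e_j}^2=(\det H)^2\sum_{I\not\ni j}(\abs{I}+1)!
 \prod_{i\in I}\lambda_i^{-2}.
\]
The sets with $1\notin I$ contribute at most $\sum_k(k+1)s^{2k}=(1-s^2)^{-2}$ to the sum.
Those with $1\in I$, which occur only for $j\ge2$, contribute at most
$h^{-2}\sum_k(k+2)(k+1)s^{2k}=2h^{-2}(1-s^2)^{-3}$. By sign symmetry, inner products of
distinct columns of $\adj(A)$ have mean zero. So, for unit $x$,
\begin{equation}\label{eq:adj}
 \E\norm{\adj(A)Hx}\le(1+Cs^2)\bigl(1+2\Theta(x)/h\bigr)\det H .
\end{equation}

We next recall the Kac--Rice formula~\cite[chap.~6]{azais} in the affine case. Let
$X(d)=Jd-b$ be a Gaussian field with $J$ almost surely invertible. On an open set where
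$X(d)$ is nondegenerate, the unique zero of $X$ has density
$p_{X(d)}(0)\,\E[\abs{\det J}\mid X(d)=0]$, where $p_{X(d)}$ is the density of $X(d)$.

(i) Take $X(d)=Ad-Hx=Ed-H(x-d)$, whose zero is $x-x'$. Outside a null set, write $d=p/r$
with $\norm{p}=1$, $x^Tp>0$, and $r\in\R\setminus\{0\}$. If $X(d)=0$, then
$\det A=r\,p^T\adj(A)Hx$. The quantity
$p^T\adj(A)Hx=\det\bigl(A(I-pp^T)+Hxp^T\bigr)$ is independent of $Ad$. Thus, with
$q=r(x-d)=rx-p$, the zero has density
\[
 \abs{r}^{n+1}\phi(Hq)\,\E\abs{p^T\adj(A)Hx}.
\]
In the coordinates $(p,r)$, Lebesgue measure in $d$ is $\abs{r}^{-n-1}\,dp\,dr$. The map
$(p,r)\mapsto q$ sends the hemisphere times $\R$ bijectively onto the cylinder
$\norm{(I-xx^T)q}<1$, with Jacobian $x^Tp=(1-\norm{(I-xx^T)q}^2)^{1/2}$. Since $Y$ has
density $\phi(Hq)\det H$, we find that $\rho_x$ vanishes off the cylinder and equals
\[
 \frac{\E\abs{p^T\adj(A)Hx}}{x^Tp\,\det H}
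\]
on it. The upper bound follows from~\eqref{eq:adj}. The lower bound follows from
$\E\adj(A)=\adj(H)$.

(ii) By sign symmetry we may take $w_1>0$. Take $X(d)=A_2^Td+\gamma$, and associate with
$d$ the vector $w=(1,d)/\norm{(1,d)}$, so that $X(d)=B^Tw/w_1$ and
$p_{X(d)}(0)=w_1^{n-1}\phi(\Lambda\bar w)$. If $X(d)=0$, then
$\det A_2=\det[e_1,B]=w_1\det[w,B]$. For fixed $w$, the determinant $\det[w,B]$ depends
only on $(I-ww^T)B$ and is independent of $B^Tw$. The map $d\mapsto\bar w$ has Jacobian
$w_1^{n+1}$. Hence $\rho=\E\abs{\det[w,B]}/(w_1\det\Lambda)$ on the unit ball. The lower
bound follows from $\E\det[w,B]=w_1\det\Lambda$. For the upper bound,
$\abs{\det[w,B]}\le\norm{\adj(A)^Te_1}$, whose mean is at most $(1+Cs^2)\det\Lambda$ by
transposition and~\eqref{eq:adj} with $x=e_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Let $x$ be stationary with $\norm{x}=1$. Set $\bar h=\min(1,h)$, $\ell=\log(1/s)$, and
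$\bar\Theta=\E\Theta(x)$. Lemma~\ref{lem:density} and~\eqref{eq:Wx} give
\begin{equation}\label{eq:rho}
 \norm{\rho-1}_{3/2}\le Cs,\qquad
 \abs{\rho_x-1}\le\abs{W_x-1}+C\bigl(s^2+\Theta(x)/h\bigr)W_x .
\end{equation}

\emph{Step 1: reduction to $\E\Phi(x)$.} Fix $x$ and let $b=\norm{\bar x}/\abs{x_1}$.
By~\eqref{eq:integrals}, $\E\psi(bz_1)=\Phi(x)$. By~\eqref{eq:psi1},
$\abs{\psi(bz_1)-\Phi(x)}$ is at most $b^2(1+z_1^2)$, and also at most
$C+\abs{\log\abs{z_1}}$. Its $L^3$ norm is thus at most $C\min(1,b^2)\le C\Theta(x)$.
Since $\Lambda\bar Y$ is standard normal, H\"older's inequality and~\eqref{eq:rho} give
$\abs{\E[\psi(a)\mid x]-\Phi(x)}\le Cs\Theta(x)$. Next, $r\psi'(r)\le2\bar h^2$ for
$0<r\le h$, so by Lemmas~\ref{lem:weight} and~\ref{lem:density}(ii),
\[
 0\le\psi(h)-\E\psi(hw_1)\le2\bar h^2\,\E\log(1/\abs{w_1})\le C\bar h^2s^2 .
\]
Inserting both estimates in~\eqref{eq:exact} yields
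\begin{equation}\label{eq:reduction}
 \abs{\chi-\E\Phi(x)+\psi(h)}\le Cs\bar\Theta+C\bar h^2s^2 .
\end{equation}

\emph{Step 2: two Gaussian integrals.} We claim that, for every fixed unit vector $x$,
\begin{align}
 \E[\Theta(Y)W_x]&\le Chs\ell &&\text{if } h\ge s^2,\label{eq:int1}\\
 \E\bigl[\Phi(Y)\abs{W_x-1}\bigr]&\le Chs^2 &&\text{if } s^2\le h\le1.\label{eq:int2}
\end{align}
Let $R=\norm{\bar Y}$ and $\vartheta=\Theta(x)$. We have $\E R^2=s^2$ and
$\norm{R}_{24}\le Cs$, so $\Prob(R>1/4)\le Cs^{24}$. Also $\norm{W_x}_{3/2}\le C$,
$\Theta\le1$, and $\norm{\Phi(Y)}_6\le C$ if $h\le1$. By H\"older's inequality, the event
$R>1/4$ contributes at most $Cs^4\le Chs^2$ to each expectation.

Now fix $\bar Y$ with $R\le1/4$ and integrate over $Y_1$, whose density is at most $h$.
In the region $\vartheta\abs{Y_1}>1/2$ we have $\Theta(Y)\le2\vartheta R$ and
$\Phi(Y)\le R^2/(2Y_1^2)\le2\vartheta^2R^2$. The argument of $W$ is a quadratic
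polynomial in $Y_1$ with leading coefficient $\vartheta^2$, so
$\int W_x\,dY_1\le\pi/\vartheta$. This region therefore contributes at most $ChR$
to~\eqref{eq:int1} and $ChR^2$ to~\eqref{eq:int2}.

In the region $\vartheta\abs{Y_1}\le1/2$ we have $\norm{(I-xx^T)Y}\le3/4$. Hence
$W_x\le2$ and $\abs{W_x-1}\le C\min(1,Y_1^2+R^2)$. By~\eqref{eq:integrals}, its
contribution to~\eqref{eq:int2} is at most
\[
 Ch\Bigl(\int_\R\frac{R^2}{2r^2}\min(1,r^2)\,dr+\pi R^3\Bigr)\le ChR^2 .
\]
Its total contribution to~\eqref{eq:int1} is at most $2\E\Theta(Y)$. By Jensen's
inequality, $\E\Theta(Y)\le\E\min(1,hs/\abs{z_1})\le Chs\log(2+1/(hs))\le Chs\ell$.
Averaging the remaining bounds over $\bar Y$ proves the claim.

\emph{Step 3: stationarity.} The functions $\Theta$ and $\Phi$ depend only on the line
spanned by their argument. Therefore
\[
 \bar\Theta=\E[\rho_x(Y)\Theta(Y)],\qquad \E\Phi(x)-\Gamma=\E[(\rho_x(Y)-1)\Phi(Y)].
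\]
By~\eqref{eq:int1}, $\bar\Theta\le C(h+\bar\Theta)s\ell$. For $s$ small enough this gives
$\bar\Theta\le Chs\ell$.

Suppose that $s^2\le h\le1$. The last identity in~\eqref{eq:integrals} gives
$\Gamma\le Chs$, and so $\E[\Phi(Y)W_x]\le Chs$ for each $x$ by~\eqref{eq:int2}.
Then~\eqref{eq:rho} yields
\[
 \abs{\E\Phi(x)-\Gamma}\le Chs^2+C(s^2+\bar\Theta/h)hs\le Chs^2\ell .
\]
Together with~\eqref{eq:reduction}, this proves the first case.

Suppose that $h>1$. The variable $V=\norm{Y}^2/\norm{H^{-1}}_F^2$ is a convex combination
of the $z_j^2$. Thus $\E V=1$ and, by convexity, $\E V^{-1/4}\le\E\abs{\xi}^{-1/2}\le C$.
Since $\Phi(Y)$ differs from $\frac12\log V-\log\abs{z_1}$ by a constant,
$\norm{\Phi(Y)-\Gamma}_3\le C$. For each $x$, the function $\rho_x-1$ has mean zero, and
its $L^{3/2}$ norm is at most $C(s+\Theta(x)/h)$ by~\eqref{eq:Wx} and~\eqref{eq:rho}.
Hence $\abs{\E\Phi(x)-\Gamma}\le C(s+\bar\Theta/h)\le Cs\ell$. The second case follows
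from~\eqref{eq:reduction} and $\bar\Theta\le1$.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:threshold} and
Corollary~\ref{cor:sharp}}\label{sec:pf_threshold}

For nonconvergence we cannot assume that $s$ is small. We use instead a lower bound on
$B^+$ that holds conditionally on $w$, and hence on $t$ and $a$.

\begin{lemma}\label{lem:distance}
Let $b_2,\dots,b_k$ be unit vectors in $v^\perp$ with $\norm{Hb_j}\le\lambda_j$, and let
$\alpha_2,\dots,\alpha_k\ge0$ be not all zero. Then
\[
 \E\Bigl[\Bigl(\sum_j\alpha_j\norm{(B^+)^Tb_j}^2\Bigr)^{-1}\Bigm|w\Bigr]
 \le\Bigl(\sum_j\frac{\alpha_j}{3+\lambda_j^2}\Bigr)^{-1}.
\]
\end{lemma}

\begin{proof}
We have $\norm{(B^+)^Tb_j}=1/r_j$, where $r_j$ is the distance from $Ab_j$ to
$A(\{v,b_j\}^\perp)$. Condition on the restriction of $A$ to $\{v,b_j\}^\perp$. The
orthogonal complement of its range is a plane. The projection of $Ab_j$ onto this plane
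is normal, with identity covariance and a mean of norm at most $\lambda_j$. Its length is
$r_j$, and $w$ is the normal to it within the plane. Conditioning further on $w$ fixes
the line that it spans. In polar coordinates, its signed length then has a density
proportional to $\abs{r}e^{-(r-m)^2/2}$, for some $\abs{m}\le\lambda_j$. For $X=m+\xi$,
Gaussian integration by parts gives
\[
 \E\abs{X}^3=(2+m^2)\E\abs{X}+m\,\E\operatorname{sign}X\le(3+m^2)\E\abs{X}.
\]
Hence $\E[r_j^2\mid w]\le3+\lambda_j^2$. With $T=\sum_j\alpha_j/(3+\lambda_j^2)$, the
Cauchy--Schwarz inequality gives
$(\sum_j\alpha_jr_j^{-2})^{-1}\le T^{-2}\sum_j\alpha_jr_j^2/(3+\lambda_j^2)^2$. The
conditional mean of the right-hand side is at most $1/T$.
\end{proof}

We will also use three standard facts.
\begin{itemize}
\item Anderson's inequality~\cite{anderson}: if $X$ is a centered Gaussian vector and
$\mu$ is fixed, then $\norm{X+\mu}$ is stochastically at least as large as $\norm{X}$.
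\item If $F\ge0$ is even, then
$\E F(\xi-a)=e^{-a^2/2}\E[F(\xi)\cosh a\xi]\ge e^{-a^2/2}\E F(\xi)$.
\item If $X=\norm{\sum_j\varepsilon_jp_j}^2$, with fixed vectors $p_j$ and with
$\varepsilon_j$ independent signs or standard normals, then $\E X^2\le3(\E X)^2$. The
Paley--Zygmund inequality then gives $\Prob(X\ge\E X/2)\ge1/12$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
Suppose first that $\omega$ is small, and let $\bar h=\min(1,h)$. Since $s^2\le\omega$
and $s/h\le\omega$, we have $s\le\sqrt\omega\,\bar h$. Theorem~\ref{th:rate} applies and
gives $\chi\le\Gamma-\psi(h)+C\bar h^2s\log(1/s)$. By Jensen's inequality,
$\Gamma\le\frac12\E\log(1+h^2s^2/\xi^2)$. This is at most $Chs$ by~\eqref{eq:integrals},
and at most $\log(hs)+C$ when $hs\ge1$, so $\Gamma\le\log(1+Chs)$. Let $b=c_1h\bar h$.
For $\omega$ small enough, $Chs\le b/2$, and~\eqref{eq:psi2} gives
\[
 \Gamma-\psi(h)\le\log\frac{1+b/2}{1+b}\le-c\min(1,b)\le-c\bar h^2 .
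\]
The error term is absorbed for small $\omega$, which proves the first implication.

For the second implication, let $S_k^2=\sum_{j=2}^k(3+\lambda_j^2)^{-1}$. Fix $k\ge2$,
let $x$ be stationary, and scale it so that $v=P_kx$ is a unit vector. Choose
successively unit vectors $b_j\in\operatorname{span}(e_1,\dots,e_j)$ orthogonal to
$v,b_2,\dots,b_{j-1}$, for $j=2,\dots,k$. Then $\norm{Hb_j}\le\lambda_j$, and
$\beta=\norm{P_kB^+}_F$ satisfies $\beta^2=\sum_j\norm{(B^+)^Tb_j}^2$. By
Lemma~\ref{lem:distance}, $\E[\beta^{-2}\mid x,w]\le S_k^{-2}$.

We apply Lemma~\ref{lem:stationary} and~\eqref{eq:step}, and remove $P_k\mu$ by
Anderson's inequality. The variable $\norm{P_kB^+z}^2$ is distributed as a convex
combination of the $\beta^2z_j^2$, so concavity of the logarithm gives
\begin{align*}
 \chi&\ge\E\Bigl[\tfrac12\log\bigl((\xi-a)^2+(t+a)^2\beta^2z_1^2\bigr)
        -\log\abs{\xi+t}\Bigr]\\
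 &\ge\E\Bigl[\psi(a)-\psi(t)+e^{-a^2/2}\log\bigl(1+\beta\abs{t+a}\bigr)\Bigr].
\end{align*}
The last line uses the second fact above and~\eqref{eq:integrals}. The function
$r\mapsto\log(1+br^{-1/2})$ is convex and decreasing for $b>0$, so Jensen's inequality
yields
\begin{equation}\label{eq:lower}
 \chi\ge\E\Bigl[\psi(a)-\psi(t)+e^{-a^2/2}\log\bigl(1+S_k\abs{t+a}\bigr)\Bigr].
\end{equation}
We now prove that $\chi>0$ in three cases.

\emph{Case 1: $S_n>C_1$.} Take $k=n$. Then $a=0$ and $t\ne0$, and the integrand
in~\eqref{eq:lower} is positive by~\eqref{eq:psi2}.

\emph{Case 2: $\lambda_2\le1/4$.} Take $k=2$, so that $\abs{t}\le1/4$ and $S_2\ge1/2$.
Let $r=\abs{t+a}>0$. If $\abs{a}\ge\abs{t}$, the integrand is positive. Otherwise
$r\le1/2$ and $\psi(t)-\psi(a)\le\abs{t}(\abs{t}-\abs{a})\le r/4$, whereas
$e^{-1/32}\log(1+r/2)>r/4$. The integrand is again positive.

\emph{Case 3: $\lambda_2>1/4$ and $h\le c_2S$,} where $S=\min(1,S_n)$ and $c_2\le1$ is a
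small absolute constant. We use~\eqref{eq:exact}, with $v=e_1$ and $x_1=1$, and perform
two independent steps. Let $w'$ be the normal vector of the second step, and regard
$u=\Lambda\bar w'$ as a vector in $e_1^\perp$. By stationarity, $a'=u^Tx'/x_1'$ has the
law of $a$. By~\eqref{eq:step}, given $(x,B,w,\xi,u)$ it is normal with standard
deviation $\beta_u\abs{t+a}/\abs{\xi-a}$, where $\beta_u=\norm{(B^+)^Tu}$. Anderson's
inequality and~\eqref{eq:integrals} give
\begin{equation}\label{eq:twostep}
 \E\psi(a)\ge\frac12\E\log\Bigl(1+\frac{\beta_u^2(t+a)^2}{(\xi-a)^2}\Bigr)
 \ge c\,\E\bigl[e^{-a^2/2}\min(1,\beta_u\abs{t+a})\bigr],
\end{equation}
where we kept only the event $\abs{\xi-a}\le\beta_u\abs{t+a}$.

We claim that $\Prob(\beta_u\ge cS\mid w)\ge c$. Since $B^TB\succeq A_2^TA_2$, we have
$\norm{A_2^{-1}}_F\ge\norm{B^+}_F$. By Lemma~\ref{lem:distance} and Markov's inequality,
this is at least $S_n/2$ with probability at least $3/4$. The vector $\gamma$ is standard
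normal and independent of $A_2$. By the third fact,
$\norm{A_2^{-T}\gamma}^2\ge S_n^2/8$ with probability at least $1/16$, and in that event
$\norm{\bar w}\ge S/4$. The same holds for the independent copy $w'$. Next, given $w$ and
the $\abs{u_j}$, Lemma~\ref{lem:distance} shows that, with probability at least $3/4$,
\[
 \sum_{j\ge2}u_j^2\norm{(B^+)^Te_j}^2\ge\frac14\sum_{j\ge2}
 \frac{\lambda_j^2(w_j')^2}{3+\lambda_j^2}\ge\frac{\norm{\bar w'}^2}{196}.
\]
Finally, given $B$, $w$, and the $\abs{u_j}$, the signs of the $u_j$ are independent and
uniform. By the third fact, $\beta_u^2$ is at least half of the left-hand side with
probability at least $1/12$. This proves the claim.

The variables $t$ and $a$ are functions of $(x,w)$, and $x$ is independent of $(B,w,u)$.
So~\eqref{eq:twostep} gives $\E\psi(a)\ge cS\,\E[e^{-a^2/2}\min(1,\abs{t+a})]$. Combining
this with $\E\psi(a)\ge\psi(1)\Prob(\abs{a}\ge1)$ removes the factor $e^{-a^2/2}$, at the
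cost of a smaller $c$. The pairs $(t,a)$ and $(-t,a)$ have the same law,
$\max(\abs{a+t},\abs{a-t})\ge\abs{t}$, and $\abs{t}\le h\le1$. Hence
$\E\psi(a)\ge cS\,\E\abs{t}$. Since $\psi(t)\le h\abs{t}/2$, formula~\eqref{eq:exact}
gives $\chi\ge(cS-h/2)\E\abs{t}$, which is positive for $c_2$ small enough.

If $\chi\le0$, none of the three cases occurs. Then $\lambda_2>1/4$, so
$s\le7S_n\le7C_1$, and $h>c_2S\ge c_2s/(7C_1)$. Thus $\omega=s\sqrt{h^{-2}+s^2}$ is
bounded by an absolute constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The quantities $\tau=\lambda_1\norm{\Lambda^{-1}}_F=hs$ and $h_c=\lambda_1/\sigma_c$ do
not depend on $\sigma$. Since $\E\norm{\Lambda^{-1}z}\asymp\norm{\Lambda^{-1}}_F$, we have
$h_c^2\asymp\tau$. For $\tau\le1$ it follows that
$\omega\asymp\tau/h^2\asymp\sigma^2/\sigma_c^2$. Theorem~\ref{th:threshold} thus gives the
result unless $c\le\sigma/\sigma_c\le C$. In that range $h\asymp s\asymp\sqrt\tau$, and
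the first case of Theorem~\ref{th:rate} applies for small $\tau$.
By~\eqref{eq:integrals} and $0\le\phi(0)-\phi(r)\le\min(1,r^2)$,
\[
 \tfrac12\E\log(1+b^2/\xi^2)=\sqrt{\pi/2}\;b+O(b^2)\qquad(b\ge0).
\]
Hence $\Gamma=h_c^2/2+O(\tau^2)$, and
\[
 \chi=\frac{h_c^2}{2}\Bigl(1-\frac{\sigma_c^2}{\sigma^2}
 +O\bigl(\sqrt\tau\log(1/\tau)\bigr)\Bigr).
\]
This has the stated sign once $\tau$ is small enough in terms of $\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:uniform}}\label{sec:pf_uniform}

\begin{proof}[Proof of Theorem~\ref{th:uniform}]
Scale so that $\sigma=1$, and use an orthonormal eigenbasis with $v_1=e_1$. Let the two
indices in the hypothesis be $l=1,2$. Set $h=\lambda_1$, $\bar h=\min(1,h)$,
$\varepsilon=1/\lambda_2$, and $\ell=1+\log(1/(h\varepsilon))$. If $h\ge3$, then
$\norm{(H_*+E)^{-1}}\le1/2$ and $\norm{M}\le1/2$, and we are done. So let $h<3$. The
hypothesis reads
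\begin{equation}\label{eq:hyp}
 \varepsilon\ell^2/\delta^2\le c_0^2h,
\end{equation}
where $c_0$ is the constant of the theorem, to be chosen small. Note that
$\delta\le\norm{D_1}\le1$.

Partition $E$ according to the first coordinate, and set
\[
 R=(\Lambda+E_{22})^{-1},\qquad T=E_{12}RE_{21},\qquad
 Z_\tau=E_{11}-\tau T\quad(0\le\tau\le1),
\]
and $Z=Z_1$. Then $\norm{R}\le2\varepsilon$, and $T$ and its first two derivatives with
respect to $U_1$ and $U_2$ are $O(\varepsilon)$. Hence $\abs{Z_\tau}\le2$ and
$\abs{\partial_lZ_\tau}\ge\delta/2$ for $l=1,2$. In particular, when all variables but
$U_2$ are fixed, $Z_\tau$ has a density bounded by $1/\delta$. The Schur complement of
$\Lambda+E_{22}$ in $H_*+E$ is $Z+h$. So
$\norm{(H_*+E)^{-1}}\le C(1+1/\abs{Z+h})$, which proves~\eqref{eq:integrable}.

\emph{Step 1: the scalar contraction.} Let $F(r)=\log\abs{1+h/r}$. If $U$ is uniform on
$[-1,1]$, the function $b\mapsto\E\log\abs{1+b/U}$ vanishes at zero and has derivative
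$\frac12\log((1+b)/\abs{1-b})$. This derivative is positive for $b>0$ and at least $b$ on
$(0,1)$, so the function is at least $\min(1,b)^2/2$. The law of $E_{11}$ is symmetric and
log-concave on $[-1,1]$, and is thus a mixture of uniform laws on intervals $[-r,r]$ with
$r\le1$. It follows that $\E F(E_{11})\ge\bar h^2/2$.

For a smooth function $G$,
\[
 \frac{d}{d\tau}\E G(Z_\tau)
 =-\E\Bigl[\partial_1\bigl(G(Z_\tau)\bigr)\frac{T}{\partial_1Z_\tau}\Bigr].
\]
The factor $T/\partial_1Z_\tau$ and its derivative in $U_1$ are $O(\varepsilon/\delta)$.
Integrate by parts in $U_1$, and bound the interior term and the two boundary terms by
integrating over $U_2$. This gives
\[
 \abs{\E G(Z)-\E G(E_{11})}\le C\varepsilon\delta^{-2}\int_{-2}^2\abs{G(r)}\,dr .
\]
Both laws have bounded densities, so the inequality extends to all integrable $G$. Since
$\int_{-2}^2\abs{F}\le Ch\log(4/h)\le Ch\ell$, we obtain
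\begin{equation}\label{eq:scalar}
 \E F(Z)\ge\bar h^2/2-Ch\varepsilon\ell/\delta^2 .
\end{equation}

\emph{Step 2: the coupling.} Let $x=(x_1,y)$ and $Mx=(x_1',y')$. With
$\eta=E_{12}(I-RE_{22})y$, which satisfies $\abs{\eta}\le2\norm{y}$, block elimination
gives
\[
 x_1'=\frac{Zx_1+\eta}{Z+h},\qquad y'=RE_{22}y+\frac{hx_1-\eta}{Z+h}\,RE_{21}.
\]
Define the norm $\norm{x}_*=\abs{x_1}+L\norm{y}$ with $L=C_2\ell/\delta$, where $C_2\ge1$
is an absolute constant chosen below. By~\eqref{eq:hyp}, $14L\varepsilon\le1$ for $c_0$
small enough. Fix $x$ with $\norm{x}_*=1$, and set $\vartheta=L\norm{y}\in[0,1]$ and
$b=3\vartheta/L+2Lh\varepsilon$. Since $\abs{Z+h}\le5$, we have
$\abs{Z+h}\norm{y'}\le14\varepsilon\norm{y}+2h\varepsilon$, and therefore
\[
 \abs{Z+h}\,\norm{Mx}_*\le(1-\vartheta)\abs{Z}+b\le(1-\vartheta/2)(\abs{Z}+2b).
\]
The density bound on $Z$ and the inequality $b\ge h\varepsilon$ give
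\[
 \E\log(1+2b/\abs{Z})\le C\delta^{-1}b\log(2+1/b)\le C_3\,b\ell/\delta,
\]
where $C_3\ge1$ does not depend on $C_2$. With $C_2=6C_3$, the right-hand side is at most
$\vartheta/2+Ch\varepsilon\ell^2/\delta^2$. Using $\log(1-\vartheta/2)\le-\vartheta/2$,
\eqref{eq:scalar}, and~\eqref{eq:hyp}, we conclude that, for $c_0$ small enough,
\[
 \E\log\norm{Mx}_*\le-\bar h^2/2+Cc_0^2h^2\le-\bar h^2/4 .
\]
By independence, $\E\log\norm{\Pi_mx}_*\le\log\norm{x}_*-m\bar h^2/4$ for every $x\ne0$.
Finally, take $x=z$ independent of $\Pi_m$. Projecting $z$ onto a leading right singular
vector of $\Pi_m$ shows that
$\E\log\norm{\Pi_mz}\ge\E\log\norm{\Pi_m}+\E\log\abs{\xi}$. Since
$\norm{\cdot}\le\norm{\cdot}_*$, dividing by $m$ and letting $m\to\infty$ gives
$\chi\le-\bar h^2/4$.
\end{proof}

\end{document}
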